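\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{mydef}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Pg}{\mathcal{P}}
\newcommand{\Qg}{\mathcal{Q}}
\newcommand{\Rs}{\mathcal{R}}
\newcommand{\Os}{\mathcal{O}}
\newcommand{\Cs}{\mathcal{C}}
\newcommand{\Vs}{\mathcal{V}}
\newcommand{\Ss}{\mathcal{S}}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\rank}{rank}

\title{Worst-Case Optimal Switching Sequences for Linear Switched Systems: Reachability, Observability, and Exact Model Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many switches a continuous-time linear switched system needs, in the worst case, to reach its reachable states. For order $n$, $M\ge 2$ modes and unconstrained inputs and switching, the answer is exactly $\sum_{k=1}^n\min(k,M)-1$. An explicit mode sequence attains this bound for all targets at once and for almost all switching times. The lower bound holds even if the switching signal may depend on the target. We then treat mode sequences chosen without knowledge of the system. For almost all switching times, it suffices to cycle $n$ times through the modes in a fixed order, or $2n-1$ times in arbitrarily changing orders, and both numbers are sharp. Uniformly random modes need $O(Mn)$ switches with high probability. The same bounds hold for observability. Consequently, the classical Gramians of one short switching signal yield a minimal realization that is valid for all signals.
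\end{abstract}

\section{Introduction}

A continuous-time linear switched system (LSS) with mode set $\Omega=\{1,\dots,M\}$ has the form
\begin{equation}\label{eq:LSS}
\dot x(\tau)=A_{q(\tau)}x(\tau)+B_{q(\tau)}u(\tau),\qquad y(\tau)=C_{q(\tau)}x(\tau),\qquad x(0)=0,
\end{equation}
with $A_j\in\R^{n\times n}$, $B_j\in\R^{n\times m}$ and $C_j\in\R^{p\times n}$. The input $u$ is square integrable, and the switching signal $q$ is piecewise constant with values in $\Omega$. Both may be chosen freely. Our results require no stability assumption.

The reachable states of \eqref{eq:LSS} form a subspace $\Rs$ \cite{SGL,SG}. Pontes Duff, Grundel and Benner \cite{PGB} showed that, under a convergence condition, $\Rs$ is the range of a Gramian $\Pg$ solving a generalized Lyapunov equation. They also gave an example in which the sum of the Gramians of the individual modes has a smaller range, so that switching is essential. However, $\Pg$ does not say which switching signal to apply, or how often one has to switch. To compute a steering input, one needs the classical Gramian of a specific signal. We therefore ask how many switches it takes for such a Gramian to have range $\Rs$.

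Sun, Ge and Lee \cite{SGL} and Xie and Wang \cite{XW} proved that a single signal can serve all of $\Rs$. Ji, Wang and Guo \cite{JWG07,JWG08} studied the minimal number of switches and shortened these constructions. The general upper bounds known to us are at least quadratic in $n$, even for two modes. For discrete-time systems with invertible matrices, Mason and Girard \cite{MG} obtained the bound $n(n+1)/2$ on the length of a controllable sequence, which is sharp when the number of modes is unrestricted. To our knowledge, neither a bound linear in $n$ for fixed $M$ nor the exact worst case as a function of $n$ and $M$ was known in continuous time.

We show that, for $M\ge2$, the exact worst case is $\ell(n,M)-1$ switches, where
\begin{equation}\label{eq:ell}
\ell(n,M)=\sum_{k=1}^n\min(k,M)=
\begin{cases} Mn-M(M-1)/2, & M\le n,\\ n(n+1)/2, & M\ge n.\end{cases}
\end{equation}
For two modes, this is $2n-2$ switches. For $M\ge n$, the value agrees with the one in \cite{MG}. The extremal systems generalize the example of \cite{PGB} mentioned above.

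A linear bound cannot be obtained by treating each new dimension separately, because a single new dimension may cost a number of switches proportional to $n$. Many directions have to be transported by the same switches. We give two arguments showing that this happens. The first compares a mode sequence with its own shift and leads to \eqref{eq:ell}. The second measures the states reached so far against a flag of subspaces, and it applies to irregular and random sequences. The flag comes from the controllability matrix of Silverman and Meadows \cite{SM} along a generic smooth control, in the spirit of \cite{So}. The resulting combinatorics is that of the asymmetric exclusion process \cite{Ro}. The lower bound uses the classical variation diminishing property \cite{GK}.

\medskip
\noindent\textbf{Outline.} Section 2 introduces the two kinds of Gramians. Section 3 states the main results, and Section 4 applies them to exact model reduction and to control energy. Section 5 proves the lower bounds by means of examples, and Section 6 discusses what remains open. The upper bounds are proved in Appendices A and B.

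\medskip
\noindent\textbf{Notations.} A \emph{word} is a finite sequence $w=(a_1,\dots,a_L)$ of modes, read in chronological order. Equal neighbors are allowed. Products and powers of words denote concatenation. We write $w\preceq w'$ if $w$ is obtained from $w'$ by deleting letters. A word is \emph{complete} if it contains every mode. The vectors $e_i$ form the standard basis.

\section{Gramians of an LSS and of a switching signal}

\subsection{Generalized Gramians}

Let $\Rs$ be the smallest subspace that contains every $\range B_j$ and is invariant under every $A_j$. Let $\Os$ be the corresponding subspace for the dual matrices $(A_j^\top,C_j^\top)$. With $D_j=A_j-A_1$, the Gramians of \cite{PGB} solve
\begin{align*}
A_1\Pg+\Pg A_1^\top+\sum_{j=1}^M\big(D_j\Pg D_j^\top+B_jB_j^\top\big)&=0,\\
A_1^\top\Qg+\Qg A_1+\sum_{j=1}^M\big(D_j^\top\Qg D_j+C_j^\top C_j\big)&=0.
\end{align*}
The following known result gives these objects their meaning.

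\begin{theo}[{\cite[Theorem 4.17]{SG}, \cite[Theorem 3]{PGB}}]\label{theo:known}
The reachable set of \eqref{eq:LSS} is $\Rs$, and its unobservable set is $\Os^\perp$. If $A_1$ is Hurwitz and the series defining $\Pg$ and $\Qg$ in \cite[Definition 1]{PGB} converge, then $\range\Pg=\Rs$ and $\range\Qg=\Os$.
\end{theo}

Let $K_j=[B_j,\ A_jB_j,\ \dots,\ A_j^{n-1}B_j]$ and $\Cs_j=\range K_j$. We use the parameters
\[
d=\dim\Rs,\qquad d_1=\max_{j\in\Omega}\dim\Cs_j,\qquad \nu=d-d_1+1,
\]
and we assume $d\ge1$, so that $1\le\nu\le d\le n$. When the Gramians exist, $d$ is the rank of $\Pg$, and $d_1$ is the largest rank of the Gramian of a single mode.

\subsection{Gramians along one switching signal}

A word $w=(a_1,\dots,a_L)$ and durations $t\in(0,\infty)^L$ define a signal $q$ on $[0,T]$, where $T=\sum_i t_i$. It has at most $L-1$ switches. If $\Phi$ is its transition matrix, its classical Gramians are
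\begin{align*}
\Pg_q=\Pg_{w,t}&=\int_0^T\Phi(T,\tau)B_{q(\tau)}B_{q(\tau)}^\top\Phi(T,\tau)^\top\,d\tau,\\
\Qg_q=\Qg_{w,t}&=\int_0^T\Phi(\tau,0)^\top C_{q(\tau)}^\top C_{q(\tau)}\Phi(\tau,0)\,d\tau.
\end{align*}
The states reachable at time $T$ along $q$ form the range of $\Pg_q$.

\begin{mydef}[Realizing word]
A word $w$ \emph{realizes} $\Rs$ if $\range\Pg_{w,t}=\Rs$ for some positive durations $t$. It realizes $\Os$ if $\range\Qg_{w,t}=\Os$ for some positive durations $t$.
\end{mydef}

It is convenient to allow all real durations. Starting from a matrix without columns for the empty word, define
\begin{equation}\label{eq:K}
K_{wa}(t,\tau)=\big[\,e^{\tau A_a}K_w(t),\ \ \tau K_a\,\big],\qquad a\in\Omega,\ \tau\in\R,
\end{equation}
and put
\[
\Vs_w(t)=\range K_w(t)\subseteq\Rs,\qquad r(w)=\max_{t\in\R^L}\dim\Vs_w(t).
\]
Because of the factor $\tau$ in \eqref{eq:K}, setting a duration to zero has the same effect on $\Vs_w$ as deleting the letter. We repeatedly use that a real analytic matrix function on a vector space has maximal rank on an open dense set of full measure.

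\begin{prop}[Basic properties]\label{prop:basic}
\leavevmode
\begin{enumerate}
\item[(i)] If $w\preceq w'$, then $r(w)\le r(w')$.
\item[(ii)] A word $w$ realizes $\Rs$ if and only if $r(w)=d$. In that case $\range\Pg_{w,t}=\Rs$ for almost all positive $t$, and also for almost all positive $t$ with any prescribed sum $T$.
\item[(iii)] Reversing a word does not change $r$.
\end{enumerate}
\end{prop}

\begin{proof}
For (i), set the additional durations to zero.

Running mode $a$ for a time $\tau>0$ turns a subspace $\Vs$ of reached states into $e^{\tau A_a}\Vs+\Cs_a$. Hence $\range\Pg_{w,t}=\Vs_w(t)$ for positive $t$. If $r(w)=d$, some $d\times d$ minor of $K_w$ is not identically zero. This minor is a power of $t_1$ times an analytic function of $(t_2,\dots,t_L)$, and these variables parametrize the hyperplane $\sum_it_i=T$. This proves (ii).

If all $t_i\neq0$, the invariance of $\Cs_a$ under $A_a$ gives
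\[
e^{-t_1A_{a_1}}\cdots e^{-t_LA_{a_L}}\,\Vs_w(t)=\sum_{k=1}^L e^{-t_1A_{a_1}}\cdots e^{-t_{k-1}A_{a_{k-1}}}\,\Cs_{a_k}.
\]
The right-hand side is the space of the reversed word with durations $(-t_L,\dots,-t_1)$. This proves (iii).
\end{proof}

By (ii), the minimal number of switches is the same under any minimum dwell time and on any prescribed horizon.

\section{Switching sequences for reachability and observability}

\subsection{A worst-case optimal sequence}

Algorithm~\ref{algo} numbers the modes so that each one enlarges the reachable space. Here $\Rs_j$ denotes the space $\Rs$ of the subsystem with modes $1,\dots,j$. A mode as in step 3 exists because $\Rs$ is the smallest invariant subspace containing all $\range B_j$.

\begin{algorithm}[ht]
\caption{Staircase word of an LSS}\label{algo}
\begin{algorithmic}[1]
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}
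\REQUIRE The pairs $(A_j,B_j)$, $j\in\Omega$.
\ENSURE A word that realizes $\Rs$.
\STATE Give the number $1$ to a mode with $\dim\Cs_j=d_1$, and set $\mu=1$.
\WHILE{$\Rs_\mu\ne\Rs$}
\STATE Choose a mode $a$ with $\range B_a\not\subseteq\Rs_\mu$ or $A_a\Rs_\mu\not\subseteq\Rs_\mu$.
\STATE Give it the number $\mu+1$, and increase $\mu$ by one.
\ENDWHILE
\STATE Put $c_k=(1,2,\dots,\min(k,\mu))$ for $k=1,\dots,\nu$.
\RETURN $c_\nu c_{\nu-1}\cdots c_1$.
\end{algorithmic}
\end{algorithm}

For instance, $\mu=3$ and $\nu=5$ give the word $123\,123\,123\,12\,1$. Our main result is the following.

\begin{theo}[Exact worst case]\label{theo:main}
\leavevmode
\begin{enumerate}
\item[(a)] The staircase word realizes $\Rs$. Its length is $\ell(\nu,\mu)\le\ell(\nu,M)$.
\item[(b)] Let $M\ge2$ and $1\le d_1\le d$. There is a single-input LSS of order $d$ with these parameters and Hurwitz modes, and there is a state $x^*\in\Rs$, such that no input and no switching signal with fewer than $\ell(\nu,M)-1$ switches steer $0$ to $x^*$.
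\end{enumerate}
\end{theo}

\begin{proof}
Part (a) is proved in Appendix A and part (b) in Section~\ref{sec:extremal}.
\end{proof}

Taking $d=n$ and $d_1=1$ gives the worst case $\ell(n,M)-1$ announced in \eqref{eq:ell}. Part (a) uses one signal for all targets, whereas part (b) concerns one target and all signals. Adapting the signal to the target therefore saves nothing in the worst case. Since $\Rs$ is invariant, the signal in (a) also steers any state of $\Rs$ to any other.

\subsection{Sequences that do not depend on the system}

In many applications the order of the modes is imposed by a scheduler or by chance. The next theorem shows that a linear bound persists.

\begin{theo}[Periodic, arbitrary and random orders]\label{theo:universal}
\leavevmode
\begin{enumerate}
\item[(a)] If $c$ is a complete word, then $c^\nu$ realizes $\Rs$. In particular, $(1,\dots,M)^n$ realizes $\Rs$ for every LSS of order $n$ with $M$ modes. For $M\ge2$, no shorter word has this property.
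\item[(b)] Every concatenation of $2d-1$ complete words realizes $\Rs$. For $M\ge2$, this fails in general with $2d-2$ complete words.
\item[(c)] Let $a_1,a_2,\dots$ be random modes. Suppose that there are an integer $h\ge1$ and $\eta>0$ such that
\[
\Pr\big(j\in\{a_{k+1},\dots,a_{k+h}\}\mid a_1,\dots,a_k\big)\ge\eta\qquad\text{for all } j\in\Omega,\ k\ge0.
\]
Then $(a_1,\dots,a_{hN})$ realizes $\Rs$ with probability at least $1-4^de^{-\eta N/4}$.
\end{enumerate}
\end{theo}

\begin{proof}
The upper bound in (a) is proved in Appendix A, and those in (b) and (c) in Appendix B. The two sharpness claims are proved in Section~\ref{sec:extremal}.
\end{proof}

Part (a) covers switching constrained by a strongly connected graph: let $c$ be a closed walk through all modes. Part (c) covers every irreducible Markov chain on $\Omega$. For independent uniform modes, it shows that $\lceil M(6d+4\ln(1/\varepsilon))\rceil$ letters suffice with probability at least $1-\varepsilon$.

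\subsection{Observability}

\begin{cor}[Switches needed for observability]\label{cor:obs}
Define $d$, $d_1$, $\nu$ and the staircase word from the pairs $(A_j^\top,C_j^\top)$. Then Theorem~\ref{theo:main}(a) and Theorem~\ref{theo:universal} hold with $\Os$ in place of $\Rs$. A word realizing $\Os$ has $\range\Qg_{w,t}=\Os$ for almost all positive $t$. For $M\ge2$, the worst-case number of switches of a signal with $\range\Qg_q=\Os$ is $\ell(\nu,M)-1$.
\end{cor}

\begin{proof}
The matrix $\Qg_q$ is the reachability Gramian of the dual system along the reversed signal. By Proposition~\ref{prop:basic}(ii) and (iii), a word realizes $\Os$ if and only if it realizes the reachable space of the dual system.
\end{proof}

\section{Model reduction and control energy along one signal}

\subsection{Exact reduction by balancing}

By Theorem~\ref{theo:universal}(a) and Corollary~\ref{cor:obs}, the word $w=(1,\dots,M)^n$ satisfies
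\begin{equation}\label{eq:ranges}
\range\Pg_{w,t}=\Rs,\qquad\range\Qg_{w,t}=\Os
\end{equation}
for almost all positive $t$. These classical Gramians always exist, and they have the same ranges as $\Pg$ and $\Qg$ in Theorem~\ref{theo:known}. They can therefore replace $\Pg$ and $\Qg$ in the square-root procedure of \cite{PGB} when only zero singular values are discarded.

\begin{cor}[Minimal realization from one signal]
Assume \eqref{eq:ranges}. Write $\Pg_{w,t}=SS^\top$ and $\Qg_{w,t}=RR^\top$. Let $S^\top R=U_1\Sigma_1V_1^\top$ be a compact singular value decomposition, and put $V=SU_1\Sigma_1^{-1/2}$ and $W=RV_1\Sigma_1^{-1/2}$. Then the LSS with matrices $(W^\top A_jV,\ W^\top B_j,\ C_jV)$ has the same output as \eqref{eq:LSS} for every input and every switching signal, and it has minimal order among such systems.
\end{cor}

\begin{proof}
The space $\mathcal N=\Rs\cap\Os^\perp=S\ker(R^\top S)$ is invariant under all $A_j$. It is annihilated by $W^\top$ and by all $C_j$. Moreover, $W^\top V=I$ and $\Rs=\range V\oplus\mathcal N$. Thus the reduced matrices represent the system induced on $\Rs/\mathcal N$. That system has the same outputs as \eqref{eq:LSS} and is reachable and observable. An LSS with these two properties is minimal \cite[Theorem 1]{PWL}.
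\end{proof}

\subsection{Control energy on short horizons}

The least input energy needed to reach $x\in\range\Pg_q$ along $q$ is $x^\top\Pg_q^+x$, where $\Pg_q^+$ is the pseudoinverse. On short horizons, further switches reduce this energy by at most a bounded factor. The scaling in the proof is familiar from time-invariant systems \cite{Se}.

\begin{cor}[Energy]\label{cor:energy}
Let $w$ be the $d$-th power of a complete word, or a concatenation of $2d-1$ complete words. For almost every positive $t$ with $\sum_it_i=1$, there are $\Gamma,T_0>0$, depending on the system, $w$ and $t$, such that
\[
\Pg_q\le\Gamma\,\Pg_{w,Tt}\qquad\text{for all } 0<T\le T_0 \text{ and all switching signals } q \text{ on } [0,T].
\]
Hence every target costs at most $\Gamma$ times as much energy along $(w,Tt)$ as along any other signal on $[0,T]$.
\end{cor}

\begin{proof}
Restrict the system to $\Rs$. Let $\mathcal F_0=\sum_j\range B_j$ and $\mathcal F_{k+1}=\mathcal F_k+\sum_jA_j\mathcal F_k$. Choose subspaces with $\mathcal F_k=\mathcal G_0\oplus\dots\oplus\mathcal G_k$, and let $\Delta_T$ act on $\mathcal G_k$ as multiplication by $T^k$. Since $A_j\mathcal G_k\subseteq\mathcal F_{k+1}$, the matrix $\bar A_j(T)=T\Delta_T^{-1}A_j\Delta_T$ is a polynomial in $T$. Moreover, $\sum_j\bar A_j(0)\mathcal G_k=\mathcal G_{k+1}$, so the LSS $(\bar A_j(0),B_j)$ has reachable space $\Rs$.

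Rescaling time gives $\Pg_q=T\Delta_T\bar\Pg_q(T)\Delta_T^\top$, where $\bar\Pg_q(T)$ is the Gramian of $(\bar A_j(T),B_j)$ along the rescaled signal on $[0,1]$. These Gramians are bounded uniformly in $q$ and $T\le1$. Apply Theorem~\ref{theo:universal} and Proposition~\ref{prop:basic}(ii) to $(\bar A_j(0),B_j)$. For almost every $t$, its Gramian along $(w,t)$ is positive definite. By continuity, the Gramian of $(\bar A_j(T),B_j)$ along $(w,t)$ is then uniformly positive definite for small $T$.
\end{proof}

\section{Examples}

\subsection{Example 1: Extremal systems}\label{sec:extremal}

Fix $M\ge2$ and $1\le d_1\le d$. Put $\nu=d-d_1+1$ and $\mu=\min(M,\nu)$, and index the coordinates of $\R^d$ by $i=2-d_1,\dots,\nu$. We distribute the links $e_{i-1}\mapsto e_i$ of the shift among the modes. Mode $1$ receives the links with $i\le1$, mode $j$ with $1<j<\mu$ receives the link $i=j$, and mode $\mu$ receives the links with $i\ge\mu$. Let $N_j$ be the sum of the matrices $e_ie_{i-1}^\top$ over the links of mode $j$, and set
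\[
A_j=-\gamma I+N_j\quad(\gamma>0),\qquad B_1=e_{2-d_1},\qquad B_j=0\quad(j\ge2).
\]
All modes are Hurwitz, $\Rs=\R^d$ and $\max_j\dim\Cs_j=d_1$. Let $x^*_i=(-1)^{i-1}$.

\begin{prop}\label{prop:lower}
Along any trajectory from $0$ to $x^*$, each mode $j\le\mu$ is active on at least $\nu-j+1$ separate maximal intervals.
\end{prop}

\begin{proof}
The case $\nu=1$ is clear, so let $\mu\ge2$. Let $\chi_j(x)$ be the greatest length of a subsequence of $(x_j,\dots,x_\nu)$ whose entries are nonzero and alternate in sign. Then $\chi_j$ is lower semicontinuous and invariant under positive scaling, and
\[
\chi_{j+1}\le\chi_j\le\chi_{j+1}+1,\qquad \chi_j(0)=0,\qquad\chi_j(x^*)=\nu-j+1.
\]
It suffices to show, for $j\le\mu$, that only mode $j$ can increase $\chi_j$, and that it does so by at most one per interval. We ignore the positive factor $e^{-\gamma\tau}$.

Call $x_i\mapsto x_i+\beta x_{i-1}$ with $\beta\ge0$ an elementary operation at $i$. If $i>j$, it does not increase $\chi_j$. Indeed, suppose an alternating subsequence uses the new entry. That entry has the sign of the old $x_i$ or of $x_{i-1}$. In the first case, the same indices alternate in the old vector. In the second case, the subsequence does not use $i-1$, and we replace $i$ by $i-1$.

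Among $x_1,\dots,x_\nu$, a mode $a<\mu$ changes only $x_a$. It thus leaves $\chi_j$ unchanged for $j>a$ and increases $\chi_a$ by at most one. If $a\ge2$, it acts by an elementary operation at $a$, so it does not increase $\chi_j$ for $j<a$.

Mode $\mu$ acts by $e^{\tau N_\mu}=\lim_k(I+\tau N_\mu/k)^k$. Each factor is a composition of elementary operations at $\nu,\nu-1,\dots,\mu$, in this order. Hence mode $\mu$ does not increase $\chi_j$ for $j<\mu$. If it maps $x$ to $x'$, then
\[
\chi_\mu(x')\le\chi_{\mu-1}(x')\le\chi_{\mu-1}(x)\le\chi_\mu(x)+1.
\]
Finally, the modes $a>\mu$ only rescale the state.
\end{proof}

Since $\sum_{j=1}^\mu(\nu-j+1)=\ell(\nu,M)$, this proves Theorem~\ref{theo:main}(b). The staircase word uses mode $j$ exactly $\nu-j+1$ times, so the two bounds agree mode by mode.

For the sharpness claims in Theorem~\ref{theo:universal}, take $d_1=1$. Then mode $1$ must be active on $d$ separate intervals. Any mode can be given this role. Hence a word that works for all systems of order $n$ contains each mode at least $n$ times and has length at least $Mn$. Next, the word
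\[
\big((2,\dots,M,1)(1,2,\dots,M)\big)^{d-1}
\]
is a concatenation of $2d-2$ complete words. It activates mode $1$ on only $d-1$ maximal intervals, so it does not realize $\Rs$.

If $d_1\ge2$, the proof of Proposition~\ref{prop:lower} remains valid with $B_j=B_1$ for all $j$. Conversely, a system with a common input matrix $B$ and $d\ge2$ has $d_1\ge2$, since otherwise $\range B$ would be a common invariant line. For systems of order $n\ge2$ with a common input matrix, the exact worst case is therefore $\ell(n-1,M)-1$ switches.

\subsection{Example 2: A system of order eight}

Example 1 of \cite{PGB} is given by
\[
A_1=-I_8,\qquad A_2=-I_8+e_2e_1^\top+e_3e_2^\top+e_4e_3^\top,\qquad B_1=e_1,\qquad B_2=e_8.
\]
Its Gramian $\Pg$ has rank five, while the averaged Gramian has rank two. The first four coordinates form the system of Section~\ref{sec:extremal} with $M=2$, $d_1=1$ and $\nu=4$. Reaching $e_1-e_2+e_3-e_4$ thus requires six switches. By Theorem~\ref{theo:main}(a), the word $(1,2,1,2,1,2,1)$ reaches all values of these four coordinates, and mode $2$ also supplies $e_8$. The least number of switches for which $\range\Pg_q=\range\Pg$ is exactly six.

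\section{Conclusion}

A continuous-time LSS of order $n$ with $M\ge2$ modes needs at most $\ell(n,M)-1$ switches to realize its reachable space, and the same is true of its observable space. This number cannot be lowered. Periodic orders, irregular orders that keep visiting all modes, and uniformly random orders also give bounds linear in $n$.

The optimality is in the worst case. Finding the shortest word for a given system contains the set cover problem: take $A_j=-I$ and diagonal $B_j$ with entries in $\{0,1\}$. Apart from Corollary~\ref{cor:energy}, our results concern ranges and not conditioning. It remains open how many switches are needed for the small singular values of the classical Gramians to be a reliable guide to approximate model reduction.

\appendix

\section{Appendix: Proof of Theorems \ref{theo:main}(a) and \ref{theo:universal}(a)}

Let $\Ss(w)=\sum_{t\in\R^L}\Vs_w(t)$. This space collects what $w$ can reach with different durations, and its dimension may be much larger than $r(w)$. The first proposition shows that, for nested blocks, $r$ keeps growing as long as it is smaller than $\dim\Ss$.

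\begin{prop}\label{prop:shift}
Let $k\ge1$ and let $c_1\preceq c_2\preceq\dots\preceq c_{k+1}$ be any words. Put $w=c_k\cdots c_1$ and $w'=c_{k+1}w$. Then
\[
r(w')\ge\min\{r(w)+1,\ \dim\Ss(w')\}.
\]
\end{prop}

\begin{proof}
By Proposition~\ref{prop:basic}(i), we may assume $r(w')=r(w)=r$. We must show that $\dim\Ss(w')=r$.

By inserting zero durations, identify the duration vectors of $c_1,\dots,c_{k+1}$ with nested coordinate subspaces $E_1\subseteq\dots\subseteq E_{k+1}$. Let $\Vs(\cdot,\dots,\cdot)$ denote the space of a power of $c_{k+1}$, with one argument in $E_{k+1}$ for each block, in chronological order. Let $g(y)$ be the transition matrix of one block with durations $y$. It is invertible. Put
\[
X=E_k\times\dots\times E_1\ \subseteq\ Y=E_{k+1}\times\dots\times E_2 .
\]
For $y_i\in E_i$, the space $\Vs(y_{k+1},\dots,y_1)$ has dimension at most $r$. It contains both $\Vs(y_k,\dots,y_1)$ and $g(y_1)\Vs(y_{k+1},\dots,y_2)$. Hence the maximum of $\dim\Vs$ equals $r$ on $Y$ as well as on $X$.

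Let $X^\circ$ and $Y^\circ$ be the sets on which this maximum is attained. They are open and dense in $X$ and $Y$, respectively. Also $X^\circ\subseteq Y^\circ$, and $\Vs$ is continuous on $Y^\circ$. Comparing dimensions gives
\begin{equation}\label{eq:shift}
\Vs(y_k,\dots,y_1)=g(y_1)\,\Vs(y_{k+1},\dots,y_2)
\end{equation}
whenever $(y_k,\dots,y_1)\in X^\circ$ and $(y_{k+1},\dots,y_2)\in Y^\circ$.

Say that $\Vs$ is \emph{$i$-free} on a set if it takes the same value at any two points of that set which differ only in their first $i$ arguments. Trivially, $\Vs$ is $0$-free on $X^\circ$. Suppose it is $i$-free on $X^\circ$, where $i<k$.

Consider the vector space of triples consisting of $y_1\in E_1$ and two points $(y_{k+1},\dots,y_2)$ and $(y'_{k+1},\dots,y'_2)$ of $Y$ that differ only in their first $i+1$ arguments. The shifted points $(y_k,\dots,y_2,y_1)$ and $(y'_k,\dots,y'_2,y_1)$ of $X$ differ only in their first $i$ arguments. Each of these four points is the image of the triple under a linear map onto $Y$ or $X$. Thus, for a dense set of triples, the first two lie in $Y^\circ$ and the last two lie in $X^\circ$. For those triples, \eqref{eq:shift} and $i$-freeness give
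\[
\Vs(y_{k+1},\dots,y_2)=\Vs(y'_{k+1},\dots,y'_2).
\]
By continuity, $\Vs$ is $(i+1)$-free on $Y^\circ$, and therefore on $X^\circ$.

By induction, $\Vs$ is equal on $X^\circ$ to a fixed subspace $\mathcal Z$ of dimension $r$. Consequently $\Vs(y_{k+1},\dots,y_1)=\mathcal Z$ whenever $(y_k,\dots,y_1)\in X^\circ$. By continuity, the columns of $K_{w'}$ lie in $\mathcal Z$ for all durations. Hence $\Ss(w')=\mathcal Z$.
\end{proof}

\begin{prop}\label{prop:span}
Let $1\le k\le\nu$. If $c_1,\dots,c_k$ are the words of Algorithm~\ref{algo} and $c$ is a complete word, then $\Ss(c_k\cdots c_1)$ and $\Ss(c^k)$ both have dimension at least $d_1+k-1$.
\end{prop}

\begin{proof}
Suppose that $(a_1,\dots,a_l)$, after merging equal neighbors, becomes $(b_1,\dots,b_s)\preceq w$. Then
\begin{equation}\label{eq:sub}
A_{a_l}\cdots A_{a_2}\range B_{a_1}\subseteq\Ss(w).
\end{equation}
Indeed, $\Ss(w)$ contains $e^{t_sA_{b_s}}\cdots e^{t_2A_{b_2}}v$ for all $v\in\Cs_{b_1}$ and all real $t_2,\dots,t_s$. It therefore contains all partial derivatives of this expression at zero.

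We build a labeled basis $v_1,\dots,v_d$ of $\Rs$ in stages $j=1,\dots,\mu$. In stage $j$, as long as the current vectors do not span $\Rs_j$, there is a label $a\le j$ such that a column of $B_a$, or a vector $A_av_i$ with $v_i$ already chosen, lies outside their span. Append it with label $a$. In the second case, call $v_i$ its parent. Stage $1$ produces $v_1,\dots,v_{d_1}$. Every stage $j\ge2$ is nonempty. Its first vector has label $j$, because smaller labels do not lead out of $\Rs_{j-1}$.

Let $\lambda$ be the largest label among $v_1,\dots,v_{d_1+k-1}$. Exactly $\lambda-1$ of the last $k-1$ of these vectors open a stage. In particular $\lambda\le\min(k,\mu)$. Fix $i\le d_1+k-1$. The labels along the chain of ancestors of $v_i$, ending with $v_i$, form a word $(a_1,\dots,a_l)$, and $v_i$ belongs to the left-hand side of \eqref{eq:sub}.

A vector whose label is smaller than that of its parent neither belongs to stage $1$ nor opens a stage. There are at most $(k-1)-(\lambda-1)=k-\lambda$ such vectors in the chain. The word thus splits into at most $k-\lambda+1$ nondecreasing pieces with letters at most $\lambda$. After merging equal neighbors, each piece is a subsequence of $(1,\dots,\lambda)$. Each of the $k-\lambda+1$ blocks $c_k,\dots,c_\lambda$ contains $(1,\dots,\lambda)$. So \eqref{eq:sub} gives $v_i\in\Ss(c_k\cdots c_1)$.

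For the second claim, the stage-$1$ vectors of the chain contribute only an initial run of ones, and the chain has at most $k-1$ other vectors. The merged word has length at most $k$, so it is a subsequence of $c^k$. Hence $v_i\in\Ss(c^k)$.
\end{proof}

Now $r(c_1)=d_1$, and Propositions~\ref{prop:shift} and~\ref{prop:span} give by induction
\[
r(c_k\cdots c_1)\ge d_1+k-1\qquad(1\le k\le\nu).
\]
For $k=\nu$, the right-hand side is $d$. By Proposition~\ref{prop:basic}(ii), this proves Theorem~\ref{theo:main}(a). The same induction with all blocks equal to $c$, starting from $r(c)\ge d_1$, gives $r(c^\nu)=d$. This proves the upper bound in Theorem~\ref{theo:universal}(a).

\section{Appendix: Proof of Theorem \ref{theo:universal}(b) and (c)}

Restrict the system to $\Rs$, so that $n=d$. Let $\Theta$ be the vector space of pairs $\theta=(A(\cdot),b(\cdot))$ of polynomials of degree at most $\kappa$, with values in $\operatorname{span}(A_1,\dots,A_M)$ and $\sum_j\range B_j$, respectively. It is invariant under the time shifts $\theta\mapsto\theta_\tau=\theta(\cdot+\tau)$. Define
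\begin{equation}\label{eq:z}
z_1=b,\qquad z_{i+1}=\dot z_i-Az_i,\qquad Z_s(\theta)=[z_1(0),\dots,z_s(0)].
\end{equation}
The matrix $Z_s$ is a polynomial in $\theta$, and $Z_s(\theta_\tau)=[z_1(\tau),\dots,z_s(\tau)]$.

\begin{prop}\label{prop:flag}
If $\kappa$ is large enough, then $Z_d(\theta)$ is invertible for some $\theta\in\Theta$.
\end{prop}

\begin{proof}
By Theorem~\ref{theo:main}(a), there is a signal $q$ on some interval $[0,T]$ with $\Pg_q$ positive definite. Put $A(\tau)=A_{q(\tau)}$. Divide each interval of a mode $a$ into $m$ parts, and let $b$ run through the columns of $B_a$ on these parts. The interval still contributes the space $\Cs_a$. Hence the single-input system $(A(\cdot),b(\cdot))$ is controllable on $[0,T]$.

Its Gramian depends continuously on $(A,b)$ in the $L^2$ norm, by Gr\"onwall's inequality. We may therefore replace $(A,b)$ by a controllable pair of polynomials. If $\Phi$ is its transition matrix, the $d$ components of $f(\tau)=\Phi(0,\tau)b(\tau)$ are linearly independent analytic functions. Their Wronskian is thus nonzero at some $\tau$. Since $f^{(i)}(\tau)=\Phi(0,\tau)z_{i+1}(\tau)$, the matrix $Z_d(\theta_\tau)$ is invertible.
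\end{proof}

Fix such a $\kappa$. For a word $w$ and $0\le s\le d$, define the \emph{defects}
\[
\delta_s(w)=d-\max_{t,\theta}\ \rank[K_w(t),\ Z_s(\theta)].
\]
They have the following properties:
\begin{itemize}
\item $\delta_d=0$ and $\delta_s-\delta_{s+1}\in\{0,1\}$;
\item $\delta_s=d-s$ for the empty word;
\item $\delta_s(w')\le\delta_s(w)$ whenever $w\preceq w'$;
\item $w$ realizes $\Rs$ if and only if $\delta_0(w)=0$.
\end{itemize}
Call $s<d$ a \emph{peak} of $w$ if $\delta_{s+1}<\delta_s$ and either $s=0$ or $\delta_{s-1}=\delta_s$. The key fact is that a single letter lowers any given peak.

\begin{prop}\label{prop:peak}
If $s$ is a peak of $w$, then there is a mode $a$ with $\delta_s(wa)<\delta_s(w)$.
\end{prop}

\begin{proof}
We use an elementary fact. Let $N(\tau)$ be a differentiable matrix function, and suppose that
\begin{equation}\label{eq:fact}
N(0)\zeta=0,\qquad \dot N(0)\zeta\notin\range N(0).
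\end{equation}
Then $\rank N(\tau)>\rank N(0)$ for small $\tau\ne0$. Indeed, choose columns that form a basis of $\range N(0)$. As $\tau\to0$, these columns of $N(\tau)$ and the vector $N(\tau)\zeta/\tau$ converge to linearly independent vectors.

Choose $(t,\theta)$ attaining all the maxima that define $\delta_0(w),\dots,\delta_d(w)$. Write $K=K_w(t)$, $Z_s=Z_s(\theta)$ and $\mathcal Y=\range[K,Z_s]$. Since $\delta_{s+1}<\delta_s$, we have $z_{s+1}(0)\notin\mathcal Y$.

If $s=0$, this says that $b(0)\notin\range K$. Hence $\range B_a\not\subseteq\range K$ for some $a$. For small $\tau\neq0$, the matrix $[e^{\tau A_a}K,B_a]$ has larger rank than $K$, and so does $K_{wa}(t,\tau)$.

Let $s\ge1$. Since $\delta_{s-1}=\delta_s$, the vector $z_s(0)$ lies in $\range[K,Z_{s-1}]$. So there are vectors $\xi$ and $\xi'$ with $\xi_s=1$ and
\[
v:=Z_s\xi=K\xi'.
\]
Put $\zeta=(\xi',-\xi)$. The rank of $N(\tau)=[K,Z_s(\theta_\tau)]$ is maximal at $\tau=0$, so \eqref{eq:fact} cannot hold. Using \eqref{eq:z}, we obtain
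\[
\mathcal Y\ni\sum_{i=1}^s\xi_i\dot z_i(0)=\sum_{i=1}^{s-1}\xi_iz_{i+1}(0)+z_{s+1}(0)+A(0)v.
\]
The first term on the right lies in $\mathcal Y$ and the second does not. Thus $A(0)v\notin\mathcal Y$. As $A(0)$ is a linear combination of $A_1,\dots,A_M$, there is a mode $a$ with $A_av\notin\mathcal Y$.

Now \eqref{eq:fact} holds for $N(\tau)=[e^{\tau A_a}K,Z_s]$ and the same $\zeta$. For small $\tau\ne0$, this matrix has rank greater than $\dim\mathcal Y$. Its columns are among those of $[K_{wa}(t,\tau),Z_s]$, which proves the claim.
\end{proof}

Call $s$ \emph{open} if $\delta_s>0$, and define its \emph{height} as $H_s=2\delta_s+s$. Appending letters never increases a height and never makes an index open. If an open index $s$ is not a peak, then $\delta_{s+1}=\delta_s$, or $s\ge1$ and $\delta_{s-1}=\delta_s+1$. In either case it has an open neighbor of height $H_s+1$. Moving uphill repeatedly, we cannot turn back, and we conclude that
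\begin{equation}\label{eq:climb}
\text{for every open } s \text{ there is a peak } s' \text{ with } H_{s'}=H_s+|s-s'|.
\end{equation}

\begin{proof}[Proof of Theorem \ref{theo:universal}(b)]
Let $H$ be the largest height of an open index. For the empty word, $H=2d$. By \eqref{eq:climb}, every open index of height $H$ is a peak. If $c$ is complete, then $wa\preceq wc$ for every mode $a$. By Proposition~\ref{prop:peak}, appending $c$ lowers all peaks of $w$ at once. It therefore lowers $H$ by at least one, or leaves no index open. After $2d-1$ complete words, any open index would have height at most $1$. Since open indices have height at least $2$, we get $\delta_0=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:universal}(c)]
Put $\Psi(w)=\sum_{s\text{ open}}2^{H_s}$. By \eqref{eq:climb},
\[
\Psi\le\Big(1+2\sum_{i\ge1}2^{-i}\Big)\sum_{s\text{ peak}}2^{H_s}=3\sum_{s\text{ peak}}2^{H_s}.
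\]
Let $w_N=(a_1,\dots,a_{hN})$. Given $w_N$ and one of its peaks, the mode provided by Proposition~\ref{prop:peak} occurs among the next $h$ letters with probability at least $\eta$. When it does, the term of that peak loses at least three quarters of its value. No term increases, so
\[
\mathbb E[\Psi(w_{N+1})\mid w_N]\le\Psi(w_N)-\frac{3\eta}{4}\sum_{s\text{ peak}}2^{H_s}\le\Big(1-\frac\eta4\Big)\Psi(w_N).
\]
The empty word has $\Psi<2\cdot4^d$, and every word with $\delta_0>0$ has $\Psi\ge4$. By Markov's inequality, $\Pr(\delta_0(w_N)>0)\le4^de^{-\eta N/4}$.
\end{proof}

\end{document}
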